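# A Sharp Bound on the Energy Cost of Least-Squares Terminal Positions in Cooperative Lane Changes with Constant Safe Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy is lost when Connected and Automated Vehicles (CAVs) plan a lane change in two stages, first selecting terminal positions by least squares and then computing safe minimum-energy trajectories to them. We assume a fixed maneuver time, constant safe distances, constant-speed uncontrollable vehicles, and inactive speed and acceleration limits. For any number of vehicles and lanes and any closed convex set of safe terminal positions, the two-stage energy is at most $\rho^*=1.1132\ldots$ times the joint optimum. The constant is attained by three suitably weighted CAVs and one uncontrollable vehicle, and equal weights come within $10^{-4}$ of it. If the leading CAV of the target lane in this four-vehicle maneuver also ignores its follower, the worst-case ratio under equal weights is exactly 2.

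## I. Introduction

Cooperation allows Connected and Automated Vehicles (CAVs) to create the gap needed for a lane change instead of waiting for one. Since safety constraints couple the vehicles throughout the maneuver, the resulting optimal control problem is usually decomposed for real-time use.

Chen, Cassandras and Tahmasbi-Sarvestani [1] give such a decomposition for a CAV $C$ which follows an uncontrollable vehicle $U$ and must move between CAVs 1 and 2 in the adjacent lane. Once the maneuver time is set, they choose the admissible terminal positions closest, in the least-squares sense, to those reached at constant speed. Each CAV then minimizes its own energy. The method is developed further in [2], and [3] accounts for the disruption of fast-lane traffic. Other approaches include distributed optimization [4] and a two-phase scheme whose performance loss is assessed numerically [5]. Exact solutions are available for one double integrator with speed and acceleration limits [6] and for two robots avoiding each other [7], in both cases with prescribed terminal positions. We are not aware of a bound on the loss caused by prescribing these positions as in [1].

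There is a reason to expect a loss. The least-squares rule does not see the safety constraints that apply *during* the maneuver. If $C$ must brake early because of $U$, some of its backward displacement comes at no further cost, and the rule asks too much of vehicle 1. With many vehicles, such errors might accumulate along a lane.

Our goal is to find the worst case. For a fixed maneuver time, constant safe distances, constant-speed uncontrollable vehicles and inactive limits, we show that the errors do not accumulate. The worst ratio over all numbers of vehicles is $\rho^*=1.1132\ldots$, and it occurs in the four-vehicle configuration of [1]. This bound requires the CAVs within a lane to plan their trajectories together. When vehicle 1 ignores vehicle 2, as in [1], the worst ratio for that configuration with equal weights is 2.

The main result is analogous to Roughgarden's theorem that the worst inefficiency of selfish routing occurs in the simplest networks [8]. Our first step, a variational inequality, is standard in that literature. The main work here is to control the interaction between safety constraints that become active at different times.

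Section II states the joint and two-stage problems. Section III proves the bounds and their sharpness. Section IV gives a numerical example, and Section V concludes.

## II. Problem Formulation

Finitely many vehicles travel in any number of lanes over a fixed interval $[0,t_f]$. As in [1], we consider the longitudinal phase that precedes the lane shift, with dynamics
$$\dot x_i=v_i,\qquad \dot v_i=u_i$$
and given initial states. Each vehicle is either a CAV, with $u_i\in L^2$ and a weight $w_i>0$, or uncontrollable, with $u_i=0$. The energy is
$$E(u)=\sum_i w_i\int_0^{t_f}u_i^2\,dt,$$
where sums and vectors are indexed by the CAVs.

A *pair* $e=(i,i')$ consists of a vehicle $i$ and its immediate follower $i'$ in the same lane, at least one of them a CAV. It has a constant safe distance $\delta_e$ and a *margin*
$$g_e(t)=x_i(t)-x_{i'}(t)-\delta_e .$$
We assume $g_e(0)>0$. A control is *safe* if all margins are nonnegative on $[0,t_f]$.

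The maneuver is specified by a nonempty closed convex set $X$ of terminal position vectors, each of which gives nonnegative terminal margins. This covers any number of simultaneous lane changes with a prescribed final order. The *basic maneuver* of [1] has the pairs $(1,2)$ and $(U,C)$. We give it a common safe distance $\delta>0$, so that $X$ is defined by
$$x_1-x_C\ge\delta,\qquad x_C-x_2\ge\delta,\qquad x_U(t_f)-x_C\ge\delta .$$

**Joint problem.** The benchmark is
$$E^*=\min\{E(u): u\text{ safe},\ x(t_f)\in X\}.\tag{1}$$

**Two-stage problem.** Let $\Delta x_i=x_i(t_f)-x_i(0)-v_i(0)t_f$. The two stages are
$$x_f=\arg\min_{x(t_f)\in X}\sum_i w_i\,\Delta x_i^2,\tag{2}$$
$$E_{\rm LS}=\min\{E(u): u\text{ safe},\ x(t_f)=x_f\}.\tag{3}$$
With equal weights, (2) is rule (5) of [1]. Problem (3) separates into one problem per lane. Speed and acceleration limits are not imposed; we return to them after Theorem 3.

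Problem (3) is always feasible. Indeed, linear interpolation between $x(0)$ and $x_f$ has positive margins on $[0,t_f)$, and an arbitrarily small change of the positions near $t=0$ matches the initial speeds. Thus (1) and (3) minimize a Hilbert norm over nonempty closed convex sets and have unique solutions.

## III. Performance of the Two-Stage Solution

**Notation.** Rescaling time leaves energy ratios unchanged, so we set $t_f=1$. Write $a\cdot a'=\sum_i w_ia_ia_i'$ and $\langle u,u'\rangle=\int_0^1u\cdot u'\,dt$, so that $E(u)=\|u\|^2$. Define
$$r_s(t)=\max\{s-t,0\},\qquad k(s,\sigma)=\int_0^1r_sr_\sigma\,dt,\qquad \ell_s(z)=\frac{s^2(3z-s)}6 .$$
Then $k(s,\sigma)=\ell_s(\sigma)$ for $s\le\sigma$. Put $N(s)=k(s,1)=s^2(3-s)/6$.

For $e=(i,i')$, let $n_e$ be the vector with $n_e\cdot u=u_i-u_{i'}$. Under any control $u$,
$$g_e(z)=g_e(0)+z\dot g_e(0)+\langle n_er_z,u\rangle .\tag{4}$$
A vehicle shared by two pairs leads one and follows in the other. Hence
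$$n_e\cdot n_{e'}\le0\quad\text{for }e\ne e'.\tag{5}$$

From now on, $u$ denotes the solution of (3), and $\Delta x=\int_0^1r_1u\,dt$ is the deviation selected by (2). Let $p=3\Delta x\,r_1$. This is the orthogonal projection of $u$ onto the controls of the form $ar_1$, and it is the cheapest way to reach $x_f$ when safety is ignored. Therefore
$$E_{\rm LS}=\|p\|^2+h,\qquad h=\|u-p\|^2 .$$

**Lemma 1:** If $\tilde u$ is feasible in (1) and $b\ge0$, then
$$\|\tilde u\|^2\ge b(2-b)\|p\|^2+\|\tilde u-bp\|^2 .$$
Equality holds if its terminal deviation satisfies $(\Delta\tilde x-\Delta x)\cdot\Delta x=0$.

*Proof:* Optimality in (2) gives $(\Delta\tilde x-\Delta x)\cdot\Delta x\ge0$, that is, $\langle\tilde u,p\rangle\ge\|p\|^2$. Now expand $\|\tilde u-bp\|^2$. ∎

A first consequence is that short maneuvers lose nothing.

**Theorem 1:** If $3g_e(0)+t_f\dot g_e(0)\ge0$ for every pair, then $E_{\rm LS}=E^*$.

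*Proof:* With $z=t-t^2/2\in[0,1/2]$, the margin under $p$ is
$$3N(t)g_e(1)+(1-t)\big[(1+z)g_e(0)+z\dot g_e(0)\big].$$
This is nonnegative because $1+z\ge3z$. Thus $p$ is safe and $u=p$. Lemma 1 with $b=1$ shows that it solves (1). ∎

### A. Structure of the Second Stage

Minimizing squared acceleration in the presence of an obstacle classically leads to cubic splines [9]. We need an additional monotonicity property, which comes from (5).

**Lemma 2:** Suppose that $g_e(1)>0$ for all pairs. Then
$$u=Fr_1+\sum_{j=1}^m a_jr_{s_j},\qquad 0<s_1<\dots<s_m<1,\tag{6}$$
where $F$ is a vector, $m\ge0$, and $a_j$ is a nonnegative combination of those $n_e$ for which $g_e(s_j)=0$. Moreover,
$$\Phi_j(t)=\frac{a_j\cdot u(t)}{1-t}$$
is nonnegative and nondecreasing on $[s_j,1)$.

*Proof:* The interpolation in Section II now satisfies all safety constraints strictly on $[0,1]$. Under this condition, the solution of a convex program minimizes a Lagrangian with nonnegative, complementary multipliers [10, Sec. 8.3]. Regard the margins as elements of $C[0,1]$ and minimize over the affine set $x(1)=x_f$. We obtain finite measures $\mu_e\ge0$, supported on the zeros of $g_e$, such that
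$$u=Fr_1+\sum_e n_eM_e,\qquad M_e(t)=\int r_s(t)\,d\mu_e(s).$$
Each $M_e$ is continuous and convex, vanishes at 1, and is affine on intervals where $g_e>0$. Hence $\ddot g_e=n_e\cdot u$ is continuous and vanishes at 1. By (5), it is concave on intervals where $g_e>0$.

Every zero of $g_e$ is an interior minimum, so $\dot g_e=0$ and $\ddot g_e\ge0$ there. If $g_e$ were positive between two zeros, concavity would give $\ddot g_e\ge0$ between them. This would force $g_e\le0$, a contradiction. The zero set is therefore empty or an interval $[t_1,t_2]$, possibly a point.

We have $\ddot g_e=0$ on $[t_1,t_2)$. On $[t_2,1]$, the function $\ddot g_e$ is concave, starts nonnegative and ends at zero. It follows that $\ddot g_e(t)/(1-t)$ is nonnegative and nondecreasing on $[t_1,1)$.

Let the $s_j$ be the endpoints of all the zero sets. On each complementary open interval, the set $S$ of active pairs is constant. There the measure $\ddot u=\sum_{e\in S}n_e\mu_e$ takes values in the span of $\{n_e:e\in S\}$. It is also orthogonal to this span, since $n_e\cdot u=0$ for $e\in S$, and so it vanishes. This proves (6) with $a_j=\sum_e\mu_e(\{s_j\})n_e$. The claim about $\Phi_j$ follows by summing over $e$. ∎

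We will use this monotonicity through the operator
$$LR(\sigma)=R(\sigma)+(1-\sigma)R'(\sigma)=(1-\sigma)^2\frac{d}{d\sigma}\frac{R(\sigma)}{1-\sigma}.$$

**Lemma 3:** In the setting of Lemma 2, let $R$ be locally Lipschitz on $[s_j,1)$ with $R(s_j)=0$. If $LR\le H$ almost everywhere for a constant $H\ge0$, then
$$\sum_{l>j}R(s_l)\,a_j\cdot a_l+H\,a_j\cdot F\ge0 .$$

*Proof:* By (6), $\Phi_j=a_j\cdot F$ on $[s_m,1)$, and almost everywhere
$$\Phi_j'(t)=-(1-t)^{-2}\sum_{l:\,s_l>t}(1-s_l)\,a_j\cdot a_l .$$
Also, $R(s_l)=(1-s_l)\int_{s_j}^{s_l}(1-t)^{-2}LR(t)\,dt$. The expression in the lemma therefore equals
$$H\Phi_j(s_j)+\int_{s_j}^{s_m}(H-LR)\,\Phi_j'\,dt,$$
which is nonnegative by Lemma 2. ∎

### B. Vehicle C Behind Vehicle U

We next study a single pair, which will determine the constant. Suppose that $C$ has initial margin $s^3/6$ and closing speed $s^2/2$, where $0<s<1$. Without braking, its margin at time $z$ is $-\ell_s(z)$. We look for a braking profile $cr_\tau+\beta r_1$ under which the margin just touches zero at time $\tau$.

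Fix $b\in[2/3,7/10]$, and set $\eta=b(2-b)$ and $\beta=3bN(s)$. For $\tau\in[0,1]$ put
$$q=\tfrac12b\tau^2(1-\tau),\qquad y=1-b+b(1-\tau)^3,\qquad s=\frac{\tau+3q}{1+q}.\tag{7}$$
These definitions give
$$3-s=\frac{3-\tau}{1+q},\qquad 1-s=\frac{(1-\tau)(1-b\tau^2)}{1+q},\qquad \frac{ds}{d\tau}=\frac{1+(3-s)q'}{1+q},\tag{8}$$
$$\tau\le s\le\tau+3q\le1.27\,\tau .\tag{9}$$
Since $q'\ge-b\tau/2$ and $(3-s)\tau\le2$, we have $ds/d\tau>0$. Thus (7) defines a smooth increasing bijection $\tau(s)$ of $[0,1]$. Define
$$c=c(s)=\frac{yN(s)}{N(\tau)}=\frac{s^2y}{\tau^2(1+q)}>0 .$$
Substitution shows that
$$\int_0^\tau(cr_\tau+\beta r_1)\,dt=\frac{s^2}2,\qquad\int_0^\tau t\,(cr_\tau+\beta r_1)\,dt=\frac{s^3}6 .$$
Consequently, the margin under $u_C=-(cr_\tau+\beta r_1)$ is
$$G(z)=ck(\tau,z)+\beta N(z)-\ell_s(z)=\int_\tau^z(z-t)(cr_\tau+\beta r_1)\,dt\ge0\tag{10}$$
for all $z\in[0,1]$. In particular $G(\tau)=G'(\tau)=0$. For $z\ge\tau$,
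$$G(z)=\beta\,\omega(\tau,z),\qquad \omega(\tau,z)=\tfrac16(z-\tau)^2(3-2\tau-z).\tag{11}$$

Lemma 1 suggests comparing the energy of $cr_\tau$ with $\eta$ times the value of $h$ for the profile $r_s$. We therefore define
$$D_b(s)=\frac{c^2k(\tau,\tau)-\eta\,[k(s,s)-3N(s)^2]}{k(s,s)}=\frac{s\,y^2}{\tau(1+q)^2}-\frac\eta4(1-s)^2(4-s).\tag{12}$$
This function extends smoothly to $[0,1]$, with value $(1-b)^2$ at both endpoints.

**The constant.** Let $b^*$ be the largest $b\in[2/3,7/10]$ for which $D_b\ge0$ on $[0,1]$, and set
$$\rho^*=\frac1{b^*(2-b^*)} .$$

**Lemma 4:** The number $b^*$ exists and satisfies $0.681\le b^*<0.7$. Hence $\rho^*<1.1133$, and $D_{b^*}$ has a zero in $(0,1)$.

*Proof:* For $\lambda\in(0,1]$ let
$$B(\lambda,s)=\frac{6[\ell_s(\lambda s)-\beta N(\lambda s)]}{s^3}=3\lambda-1-\frac b2\lambda^2s(3-s)(3-\lambda s).$$
By (10), $ck(\tau,\lambda s)\ge s^3B/6$. When $B\ge0$, the Cauchy–Schwarz inequality then gives $c^2\tau^3/s^3\ge B^2/(4\lambda^3)$. Thus $D_b(s)\ge0$ whenever
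$$B(\lambda,s)\ge(1-s)\sqrt{\eta\lambda^3(4-s)} .$$
Take $b=0.681$ and $\lambda=0.864$. Since $\sqrt{4-s}\le(7.75-s)/\sqrt{15}$, the right side is at most $0.196527(1-s)(7.75-s)$. Subtracting this from $B$ leaves at least
$$0.068915-0.568026\,s+1.224858\,s^2-0.219614\,s^3 .$$
With $z=s-1/4$, this cubic is at least $0.00003-0.0033|z|+0.89z^2>0$ for $s\in[0,1]$. Hence $D_{0.681}\ge0$.

For $b=0.7$ and $\tau=0.2$, the two terms in the last expression of (12) are $0.489\ldots$ and $0.507\ldots$, so $D_{0.7}$ takes a negative value. The conclusions follow from continuity in $(b,s)$ and from $1/(0.681\cdot1.319)<1.1133$. ∎

For the rest of this subsection and the next, $b=b^*$ and $D=D_{b^*}$.

**Lemma 5:** For $0<s<1$:

(i) $H(s):=c\left[\int_0^s(\tau-t)(1-t)\,dt-bN(\tau)\right]\ge0$.

(ii) The function $\sigma\mapsto c(\sigma)\,\omega(\tau(s),\tau(\sigma))/(1-\sigma)$ is nondecreasing on $[s,1)$.

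(iii) $D(s)+s(1-s)D'(s)\ge-b(1-b)(1-s)^3$.

*Proof:* (i) By (9), the bracket is at least
$$(1-b)N(\tau)-\tfrac12(s-\tau)^2\ge0.1\tau^2-\tfrac12(0.27\tau)^2>0 .$$

(ii) Write $\tau_0=\tau(s)$, and let $\tau,q,y$ correspond to $\sigma$. By (8), the function equals
$$\frac16\Big(1-\frac{\tau_0}\tau\Big)^2\cdot\frac{3-2\tau_0-\tau}{1-\tau}\cdot\frac{\sigma^2y}{1-b\tau^2}.$$
The first two factors are nonnegative and nondecreasing in $\tau$. Since $y\ge1-b$, the logarithmic derivative of the third is at least
$$\frac2\sigma\frac{d\sigma}{d\tau}+2b\tau-7(1-\tau)^2 .$$
If $\tau\ge2/3$, then $2b\tau\ge8/9>7(1-\tau)^2$. If $\tau\le2/3$, then $q'\ge0$. By (7)–(9), the first term is then at least $2/(1.27\tau)$, whereas $7(1-\tau)^2\le28/(27\tau)$. The derivative is positive in both cases.

(iii) Put $\lambda=\tau/s$. The equations $G(\tau)=G'(\tau)=0$ read $B=2c\lambda^3$ and $\partial_\lambda B=3c\lambda^2$. The first term of $D$ is $c^2\lambda^3=B^2/(4\lambda^3)$. When we differentiate it, the terms containing $d\lambda/ds$ cancel, leaving
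$$c\,\partial_sB=-\tfrac32bc\lambda^2\big[(1-s)+(1-\tau)(2-s)\big]\ge-\tfrac32bc\lambda^2(1-\tau)(3-s).$$
By (8), $c\lambda^2(1-\tau)=(1-s)y/(1-b\tau^2)$. Moreover,
$$\frac{2y}{1-b\tau^2}=2-b\chi,\qquad \chi=\frac{2\tau(1-\tau)(3-\tau)}{1-b\tau^2}\ge0.$$
The remaining term of $D$ has derivative $\frac34\eta(1-s)(3-s)$. Combining these facts,
$$-s(1-s)D'(s)\le A:=\tfrac34b^2s(3-s)(1-s)^2(1-\chi).$$
Since $D\ge0$, the following three cases prove (iii).

**(a)** If $\tau\le1/4$, then $\chi\ge4\tau$ and $s\le1.27\tau<0.32$. Using $\tau(1-4\tau)\le1/16$, we get $A\le0.13\,b(1-s)^2\le b(1-b)(1-s)^3$.

**(b)** If $1/4\le\tau\le4/5$, note that $2\tau(1-\tau)(3-\tau)+b\tau^2$ is concave on this interval and exceeds 1 at both ends. Hence $\chi\ge1$ and $A\le0$.

**(c)** If $\tau\ge4/5$, then $s\ge4/5$ and $A<0.03$. Since $q<0.06$, (12) gives $D\ge(0.3/1.06)^2-0.032>A$. ∎

### C. Any Number of Vehicles

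We now apply the single-pair construction at every knot $s_j$ of (6). Lemma 3 will absorb the interactions between different knots.

**Theorem 2:** For every instance of Section II, $E_{\rm LS}\le\rho^*E^*$.

*Proof:* By Lemma 1, it suffices to show that
$$\|\tilde u-bp\|^2\ge\eta h\quad\text{for every safe }\tilde u.\tag{13}$$

*Step 1: reduction to positive terminal margins.* Decrease every $\delta_e$ by $\varepsilon>0$, keeping $x_f$ and hence $p$ fixed. The control $\tilde u$ remains safe. The new solutions $u_\varepsilon$ of (3) satisfy $\|u_\varepsilon\|\le\|u\|$, and their weak limit points as $\varepsilon\to0$ are feasible in the original problem (3). Thus $h\le\liminf(\|u_\varepsilon\|^2-\|p\|^2)$. In proving (13), we may therefore assume that Lemma 2 applies.

*Step 2: a quadratic lower bound.* If $g_e(s_j)=0$ under $u$, then $g_e(s_j)+(z-s_j)\dot g_e(s_j)=0$ for all $z$. Equivalently,
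$$g_e(0)+z\dot g_e(0)=-\int_0^{s_j}(z-t)\,n_e\cdot u\,dt .$$
Since $\tilde u$ is safe, (4) and the form of $a_j$ give
$$\langle a_jr_z,\tilde u\rangle\ge\int_0^{s_j}(z-t)\,a_j\cdot u\,dt,\qquad z\in[0,1].\tag{14}$$
Let $\zeta=\sum_jc(s_j)\,a_jr_{\tau(s_j)}$, and define
$$\Lambda(s,\sigma)=c(s)\Big[\int_0^s(\tau(s)-t)\,r_\sigma(t)\,dt-3bN(\tau(s))N(\sigma)\Big].$$
Note that $\Lambda(s,1)=H(s)$. From (6), (14) and $\Delta x=N(1)F+\sum_lN(s_l)a_l$, we obtain
$$\langle\zeta,\tilde u-bp\rangle\ge\sum_{j,l}\Lambda(s_j,s_l)\,a_j\cdot a_l+\sum_jH(s_j)\,a_j\cdot F,$$
$$h=\sum_{j,l}\big[k(s_j,s_l)-3N(s_j)N(s_l)\big]\,a_j\cdot a_l .$$
Since $\|\tilde u-bp\|^2\ge2\langle\zeta,\tilde u-bp\rangle-\|\zeta\|^2$, it follows that
$$\|\tilde u-bp\|^2-\eta h\ge\sum_{j,l}K(s_j,s_l)\,a_j\cdot a_l+2\sum_jH(s_j)\,a_j\cdot F,\tag{15}$$
where $K$ is the symmetric kernel
$$K(s,\sigma)=\Lambda(s,\sigma)+\Lambda(\sigma,s)-c(s)c(\sigma)k(\tau(s),\tau(\sigma))-\eta\big[k(s,\sigma)-3N(s)N(\sigma)\big].$$

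*Step 3: estimates on $K$.* Fix $s$, with its values $\tau,c,\beta$, and let $\sigma\ge s$. By (10) and (11),
$$\Lambda(\sigma,s)=c(\sigma)\big[\ell_s(\tau(\sigma))-\beta N(\tau(\sigma))\big]=c(\sigma)\big[ck(\tau,\tau(\sigma))-\beta\omega(\tau,\tau(\sigma))\big].$$
Taking $\sigma=s$ gives $K(s,s)=k(s,s)D(s)$. For general $\sigma\ge s$ we get
$$K(s,\sigma)=\alpha(\sigma)+3\kappa N(\sigma)-\beta c(\sigma)\,\omega(\tau,\tau(\sigma)),$$
where
$$\alpha(\sigma)=c\int_0^s(\tau-t)(\sigma-t)\,dt-\eta\,\ell_s(\sigma),$$
$$\kappa=\eta N(s)-bcN(\tau)=b\big[1-b(1-\tau)^3\big]N(s)\ge b(1-b)N(s).$$
Apply $L$ in the variable $\sigma$. Because $\alpha$ is affine, $L\alpha=\alpha(1)=H(s)-\kappa$. Also $L(3N)=1-(1-\sigma)^3$, and Lemma 5(ii) gives $L[c(\sigma)\omega(\tau,\tau(\sigma))]\ge0$. Therefore
$$LK(s,\sigma)\le H(s)-b(1-b)(1-\sigma)^3N(s).\tag{16}$$

*Step 4: removing the diagonal.* Define
$$P(s,\sigma)=k(s,\sigma)\min\{D(s),D(\sigma)\}.$$
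Since $D\ge0$,
$$\sum_{j,l}P(s_j,s_l)\,a_j\cdot a_l=\int_0^\infty\Big\|\sum_{j:\,D(s_j)>z}a_jr_{s_j}\Big\|^2dz\ge0 .\tag{17}$$
For fixed $s$ and $\sigma\ge s$, write $d(\sigma)=\min\{D(s),D(\sigma)\}$. Almost everywhere,
$$LP=N(s)\,d(\sigma)+(1-\sigma)k(s,\sigma)\,d'(\sigma).$$
This is nonnegative where $d'\ge0$. Where $d'<0$, we have $d=D$ and $d'=D'$, and the inequality $k(s,\sigma)\le\sigma N(s)$ gives
$$LP\ge N(s)\big[D(\sigma)+\sigma(1-\sigma)D'(\sigma)\big].$$
By Lemma 5(iii), $LP\ge-b(1-b)(1-\sigma)^3N(s)$ in both cases.

Together with (16), this shows that $R_s(\sigma)=K(s,\sigma)-P(s,\sigma)$ satisfies $LR_s\le H(s)$. Also $R_s(s)=0$. The right side of (15) equals the sum in (17) plus
$$2\sum_j\Big[\sum_{l>j}R_{s_j}(s_l)\,a_j\cdot a_l+H(s_j)\,a_j\cdot F\Big].$$
Each bracket is nonnegative by Lemmas 3 and 5(i). This proves (13). ∎

**Theorem 3:** There are weights and initial states for which the basic maneuver has $E_{\rm LS}=\rho^*E^*>0$.

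*Proof:* By Lemma 4, choose $s\in(0,1)$ with $D(s)=0$, and write $N=N(s)$. Give $(U,C)$ the initial data of Section III-B, so that its terminal constraint is $\Delta x_C\le-N$. Set
$$w_C=1,\qquad w_1=\frac{1-b}{b(1-\tau)^3},$$
so that $y=(1-b)(1+1/w_1)$. Place vehicle 1 so that its terminal constraint reads
$$\Delta x_1-\Delta x_C\ge(1+1/w_1)N .\tag{18}$$
Place vehicle 2 far enough behind that its constraints are inactive for the controls below.

Rule (2) selects $\Delta x_1=N/w_1$, $\Delta x_C=-N$ and $\Delta x_2=0$. The control $u_C=-r_s$ is safe and has deviation $-N$. It is optimal in (3), because safety at time $s$ requires $-\int r_su_C\,dt\ge\int r_s^2\,dt$. Hence $h=k(s,s)-3N^2$.

Now let $\tilde u=bp$, except that $\tilde u_C=bp_C-cr_\tau=-(\beta r_1+cr_\tau)$. This control is safe by (10). It satisfies (18) with equality, since
$$\Delta\tilde x_1-\Delta\tilde x_C=b(1+1/w_1)N+yN=(1+1/w_1)N .$$
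Thus $\tilde u$ is feasible in (1), and equality holds in Lemma 1. Using $D(s)=0$,
$$E^*\le\|\tilde u\|^2=\eta\|p\|^2+c^2k(\tau,\tau)=\eta(\|p\|^2+h)=E_{\rm LS}/\rho^* .$$
Theorem 2 gives the reverse inequality. ∎

**Limits and maneuver time.** Speed and acceleration limits can only increase $E^*$. Theorem 2 therefore remains valid against the joint optimum with limits, whenever the solution of (3) respects them. Some such condition is necessary: if vehicle 1 in the last proof starts at its maximal speed, it cannot reach the position selected by (2).

Since the bound holds for every $t_f$, it also holds after adding a nonnegative time cost and taking the infimum of each total cost over $t_f$. We make no claim about the particular rule for $t_f$ in [1].

### D. Decentralized Control of Vehicles 1 and 2

In problems (6) and (7) of [1], the target lane is decomposed further. Vehicle 1 applies $p_1$. Vehicle 2 then minimizes its own energy subject to safety and $x_2(t_f)\le x_{2,f}$. (This safety constraint is later dropped in [1]. We retain it, since it can be active when $v_2(0)>v_1(0)$.) Vehicle $C$ acts as in (3). Let $E_{\rm dec}$ be the total energy of this scheme in the model of Section II.

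**Theorem 4:** In the basic maneuver, suppose that $\theta=1+w_2/w_1\ge4/3$. Then $E_{\rm dec}\le\theta E^*$, and no smaller constant holds for all initial states. In particular, the worst-case ratio for equal weights is 2.

*Proof:* We first show that $\|\tilde u-p/2\|^2\ge h$ for every safe $\tilde u$. As in Step 1 above, we may assume that Lemma 2 applies. Let $\xi=u-Fr_1$. Summing (14) with $z=s_j$ gives $\langle\xi,\tilde u\rangle\ge\langle\xi,u\rangle$. Hence
$$\|\tilde u-p/2\|^2\ge\langle\xi,2u-p-\xi\rangle=\langle\xi,u-p\rangle+\langle\xi,Fr_1\rangle=h+\sum_jN(s_j)\,a_j\cdot F\ge h,$$
where $a_j\cdot F=\Phi_j(s_m)\ge0$. Lemma 1 with $b=1/2$ now yields
$$E^*\ge\tfrac34\|p\|^2+h .$$

Write $u-p=(z_1,z_2,z_C)$; each component is orthogonal to $r_1$. Against $p_1$, vehicle 2 can apply $p_2+z_2-z_1$, which reproduces the margin and terminal positions of $u$. By the Cauchy–Schwarz inequality, $w_2(z_2-z_1)^2\le\theta(w_1z_1^2+w_2z_2^2)$. Therefore
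$$E_{\rm dec}\le\|p\|^2+\theta h\le\theta E^* .$$

For sharpness, place $U$ far ahead and take $v_2(0)>v_1(0)$. Move $x_2(0)$ forward so that the initial margin of $(1,2)$ tends to zero. Then $p$ and the control of $C$ remain bounded. Write the decentralized control of vehicle 2 as $p_2-z$, so that $\int r_1z\,dt\ge0$, and let $Z=\int z^2dt$. We have $Z\to\infty$. Otherwise a weak limit would be safe with zero initial margin and positive closing speed.

The controls $p_1+(1-1/\theta)z$ and $p_2-z/\theta$ give the same margin. They leave vehicle 1 at or ahead of $x_{1,f}$ and vehicle 2 at or behind $x_{2,f}$. With the control of $C$ unchanged, they are feasible in (1). Thus $E^*\le(w_2/\theta)Z(1+o(1))$, whereas $E_{\rm dec}=w_2Z(1+o(1))$. ∎

## IV. Numerical Results

The following basic maneuver shows that nearly the full loss of Theorem 2 occurs with equal weights and ordinary highway data. We set $w_i=1$, $t_f=12$ s and $\delta=30$ m.

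| Vehicle | $x(0)$ [m] | $v(0)$ [m/s] | Two-stage $x(t_f)$ [m] | Alternative $x(t_f)$ [m] |
|---|---|---|---|---|
| $U$ | 116 | 20 | 356 | 356 |
| $C$ | 80 | 26 | 326 | 304.35 |
| 1 | 50 | 20 | 356 | 334.35 |
| 2 | 0 | 20 | 240 | 240 |

**Two-stage maneuver.** The terminal constraint between 1 and $C$ is $\Delta x_1-\Delta x_C\ge132$, so (2) gives $\Delta x_1=-\Delta x_C=66$. Vehicle $C$ applies $u_C=-\frac43\max\{3-t,0\}$, with energy 16. Vehicle 1 uses energy $3\cdot66^2/12^3=7.5625$. Hence $E_{\rm LS}=23.5625$.

**Alternative maneuver.** Let
$$u_C=-\gamma_1\max\{2.59-t,0\}-\gamma_2(12-t),$$
where $\gamma_1\approx1.144575$ and $\gamma_2\approx0.0779428$ are determined by requiring the margin and its derivative to vanish at $t=2.59$. The margin is convex, so this control is safe. It gives $\Delta x_C\approx-87.6483$ with energy approximately $17.7508$. Vehicle 1 supplies the remaining $44.3517$ m with energy approximately $3.4151$. The total is below $21.166$, so
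$$\frac{E_{\rm LS}}{E^*}>\frac{23.5625}{21.166}>1.1132 .$$
Together with Theorem 2 and Lemma 4, this proves
$$1.1132<\rho^*<1.1133 .$$
Both maneuvers respect the limits used in the simulations of [1], namely speeds in $[1,33]$ m/s and accelerations in $[-7,3.3]$ m/s².

## V. Conclusion and Future Work

In the model of Section II, choosing terminal positions by least squares increases the energy of a cooperative lane change by less than 11.33%, however many vehicles take part. The exact worst case already occurs in the basic maneuver. In that maneuver with equal weights, letting vehicle 1 plan without regard to vehicle 2 raises the worst-case increase to 100%.

Our proofs use constant safe distances and constant-speed uncontrollable vehicles. We leave open the corresponding bounds for speed-dependent distances, and for a version of (2) that accounts for active speed and acceleration limits.
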